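\documentclass[10pt, conference, letterpaper]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\col}{\operatorname{col}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Data-driven control with hidden modes: informativity of noisy input-output data given a stabilizability margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we study informativity of noisy input-output data for stabilization when only an upper bound on the lag is known. A cross-covariance noise bound may then admit systems with hidden unstable modes, which no controller stabilizes. We therefore add two pieces of prior knowledge: a bound on the coefficients and a lower bound on the stabilizability margin. For arbitrary data and instruments, we show that spectral factorization yields a controller and a threshold such that every compatible system with margin above the threshold is stabilized. If the lag of a stabilizable system is overestimated by at least two, and the noise and coefficient bounds hold with constant slack, then no strictly proper linear time-invariant controller improves this threshold by more than a polynomial factor. For every stabilizable system, one trajectory of polynomial length, excited by Gaussian dither, attains any prescribed threshold with prescribed probability. The noise may be any sequence of bounded power that is independent of the dither. The polynomials involve the attainable $\mathcal{H}_\infty$ gain, but neither stability nor minimality is assumed. Without the margin, we give an example in which every valid certification method needs exponentially many samples.
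\end{abstract}

\section{Introduction}
A finite record of noisy data is explained by many systems, and a controller is guaranteed to work only if it works for all of them. Data for which such a controller exists are called informative \cite{informativity}. For quadratic noise bounds, informativity for quadratic stabilization is characterized by linear matrix inequalities (LMIs), both for input-state data \cite{slemma} and for input-output data \cite{behavioral}. Steentjes, Lazar and Van den Hof \cite{source} derived LMI conditions for the cross-covariance bounds of \cite{hakvoort}. Such bounds allow the noise to be averaged out without a noise model. The simulations in \cite{source} also show that the amount of data needed depends on the measured output. This raises the question of which systems can be controlled on the basis of such bounds, and from how much data.

The obstacle is formed by hidden modes. Multiplying a difference equation by a polynomial only filters its noise, which remains uncorrelated with an external instrument. If the lag leaves room for an unstable factor, an unstabilizable system can therefore explain the data. The same happens at the exact lag, as long as some stable mode is too weak to be resolved. Modes that are irrelevant for control then decide whether the data are informative. The rank assumptions in input-output design have been relaxed in \cite{li,kaminaga,kristovic}, but those designs still serve all systems in a set given by a quadratic matrix inequality.

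The closest earlier work is that of Shakouri et al.\ \cite{shakouri}, who characterize informativity with stabilizability as prior knowledge, for noise-free input-state data. A quantitative prior, a bound on the optimal cost, is used by Rantzer \cite{rantzer} for adaptive state feedback. On the statistical side, polynomial sample bounds for partially observed systems are obtained in \cite{bakshi} for marginally stable systems with well-conditioned observability and controllability matrices. Unstable systems are stabilized in \cite{zhang} from multiple trajectories, assuming no poles on the unit circle and a small-gain condition on the stable part. Their Markov parameters are estimated through non-causal models in \cite{altawaha}. Stabilization can require exponentially many samples even if the state is measured \cite{tsiamis}.

In this paper, we consider informativity with a cross-covariance bound, a coefficient bound and a \emph{stabilizability margin}. The resulting set of systems is in general not convex, and we replace the S-procedure by a spectral factorization. This gives a sufficient condition for arbitrary data (Theorem~\ref{thm:suff}). The condition is necessary up to a polynomial factor if the lag is overestimated by at least two and the bounds hold with constant slack (Theorem~\ref{thm:nec}). It also certifies a model on which the robustness of any controller can be evaluated (Theorem~\ref{thm:perf}). We then show that the condition is met by a single dithered trajectory of polynomial length, for every stabilizable system and every noise of bounded power that is independent of the dither (Theorem~\ref{thm:traj}). Apart from its dimensions, the system enters this bound only through the size of its coefficients and the $\mathcal{H}_\infty$ gain attainable with a known model. To our knowledge, no earlier certificate for noisy input-output data has this property.

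\section{Input-output data: noise bounds and margin}
Consider the systems
\begin{equation}\label{eq:sys}
A(q^{-1})y(t)=B(q^{-1})u(t)+e(t),
\end{equation}
with $y(t),e(t)\in\R^p$, $u(t)\in\R^m$ and delay operator $q^{-1}$. The real polynomial matrices $A$ and $B$ have degree at most $l\geq1$, and $A(0)=I$. With $w:=\col(y,u)$ and $P:=[A\ \ {-B}]$, \eqref{eq:sys} reads $P(q^{-1})w=e$. We call $P$ a \emph{system}. Its normalization is $P(0)J=I$, where $J:=\col(I_p,0)$. Put
\[
s:=p+m,\qquad L:=l+1,\qquad n:=sL,
\]
and write $P=\bar P\Lambda$, with $\Lambda(\xi):=\col(I_s,\xi I_s,\dots,\xi^lI_s)$ and $\bar P\in\R^{p\times n}$. Let $W_-\in\R^{n\times N}$ have the columns $\zeta(t):=\col(w(t),\dots,w(t-l))$, $0\le t<N$, and let $E_-$ have the columns $e(t)$. The data equation is $E_-=\bar PW_-$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\D$ for the closed unit disk and $\T$ for the unit circle. For a matrix function analytic on $\D$, $\|\cdot\|_\infty$ is its maximal norm on $\T$, or equivalently on $\D$. The letter $C$ denotes positive absolute constants that may change from line to line.

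\subsection{Cross-covariance noise bounds}
Let $R_-$ have the values $r(0),\dots,r(N-1)$ of an instrumental signal as its columns, and define
\[
\Gamma:=I+\tfrac1N W_-R_-^\top R_-W_-^\top,\qquad \Psi:=\Gamma^{-1/2}\Lambda .
\]
For a polynomial matrix $P=\bar P\Lambda$ with any number of rows, put $\|P\|_\Gamma:=\|\bar P\Gamma^{1/2}\|$. Our first prior is $\|P\|_\Gamma\le\nu$ for a given $\nu\ge1$, that is,
\begin{equation}\label{eq:bound}
\tfrac1N E_-R_-^\top R_-E_-^\top+\bar P\bar P^\top\preceq\nu^2I .
\end{equation}
The bound $\frac1NE_-R_-^\top R_-E_-^\top\preceq H_u$ of \cite{source}, together with $\|\bar P\|\le a$, implies \eqref{eq:bound} for $\nu^2=\|H_u\|+a^2$. Conversely, \eqref{eq:bound} implies both bounds with $H_u=\nu^2I$ and $a=\nu$. Since $P=\bar P\Gamma^{1/2}\Psi$ and $\Gamma\succeq I$, we have
\begin{equation}\label{eq:basic}
|P(\xi)x|\le\|P\|_\Gamma\,|\Psi(\xi)x|,\qquad \|\Psi\|_\infty\le\sqrt L ,
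\end{equation}
and every system satisfies $1\le\|\bar P\|\le\|P\|_\Gamma$.

\subsection{Output-feedback control}
A \emph{controller} is an equation $K(q^{-1})w=0$, where $K$ is a real $m\times s$ polynomial matrix of any degree, $K(0)J=0$, and $K(0)$ has rank $m$. These are the strictly proper linear time-invariant controllers. We say that $K$ \emph{stabilizes} $P$ if $\col(P,K)$ is nonsingular on $\D$. In that case the closed-loop transfer matrix from $e$ to $w$, $Y:=\col(P,K)^{-1}J$, satisfies
\begin{equation}\label{eq:Y}
PY=I,\qquad KY=0,\qquad Y(0)=J .
\end{equation}
Moreover, for every other system $P'$,
\begin{equation}\label{eq:det}
\det\col(P',K)=\det(P'Y)\,\det\col(P,K).
\end{equation}
We say that $P$ \emph{attains the gain} $\gamma$ if some stabilizing controller gives $\|Y\|_\infty\le\gamma$. Necessarily $\gamma\geq 1$.

The \emph{stabilizability margin} of $P$ is
\[
\mu(P):=\min_{\xi\in\D}\sigma_p(P(\xi)),
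\]
where $\sigma_p$ is the smallest of the $p$ singular values. This is a Hautus-type distance to unstabilizability, cf.\ \cite{eising}: $P$ is stabilizable if and only if $\mu(P)>0$. By \eqref{eq:Y}, a system that attains the gain $\gamma$ has $\mu(P)\ge1/\gamma$. The systems compatible with the data and the prior knowledge form the set
\[
\Sigma(\nu,\beta):=\{\text{systems }P\ |\ \|P\|_\Gamma\le\nu,\ \mu(P)\ge\beta\}.
\]

\section{Informativity for stabilization}
\subsection{A sufficient condition}
\begin{definition}
The data are \emph{informative for stabilization with margin} $\beta$ if one controller stabilizes all systems in $\Sigma(\nu,\beta)$. The infimum of such $\beta>0$ is denoted by $\beta_*$.
\end{definition}
The definition requires no common Lyapunov function and does not restrict the order of the controller.

We use the matrix Fej\'er--Riesz theorem \cite{dritschel}: a trigonometric polynomial of degree at most $l$ with real matrix coefficients that is positive definite on $\T$ equals $S^*S$ there, for a real square polynomial matrix $S$ of degree at most $l$ that is nonsingular on $\D$. For $\tau>0$, factorize
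\begin{equation}\label{eq:factor}
\Psi^*\Psi+\tau^2I=S^*S\ \text{ on }\T,\qquad S=:\col(\hat P,\hat K),
\end{equation}
where $\hat P$ has $p$ rows. After multiplication by an orthogonal matrix, $S(0)$ is upper triangular. Then $\hat K$ is a controller, $\hat P$ is a system up to a constant invertible left factor, and $\hat K$ stabilizes $\hat P$. Define
\[
\hat\Pi:=S^{-1}\col(0,\hat K),\qquad d_\tau:=\|\Psi\hat\Pi\|_\infty .
\]
At each $\xi\in\D$, $\hat\Pi$ is the projection onto $\ker\hat P$ along $\ker\hat K$. Finally, put
\begin{equation}\label{eq:d}
d:=\min\{d_\tau\ |\ \tau=2^{-j},\ j=0,\dots,\lceil\tfrac12\log_2\|\Gamma\|\rceil\}.
\end{equation}
Unless another $\tau$ is specified, $\hat P$ and $\hat K$ refer to a minimizer in \eqref{eq:d}. The triple $(\hat P,\hat K,d)$ depends only on $\Gamma$, and not on $\nu$ or $\beta$.

\begin{thm}\label{thm:suff}
For arbitrary data and instruments, let $P$ be a system with $\|P\|_\Gamma\le\nu$. If $\col(P,\hat K)$ is singular at $\xi\in\D$, then $\sigma_p(P(\xi))\le\nu d$. Hence, for every $\beta>\nu d$, the data are informative for stabilization with margin $\beta$, and $\hat K$ stabilizes all systems in $\Sigma(\nu,\beta)$.
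\end{thm}
\begin{proof}
Let $\hat Y:=S^{-1}J$, so that $I=\hat Y\hat P+\hat\Pi$. By \eqref{eq:det}, $P\hat Y$ is singular at $\xi$. Take a unit vector $c$ with $c^*P\hat Y=0$ at $\xi$. Then $c^*P=c^*P\hat\Pi$ at $\xi$, and this row has norm at most $\nu d$ by \eqref{eq:basic}.
\end{proof}

\begin{remark}
The factorization \eqref{eq:factor} belongs to the quadratic cost $\sum_t(\zeta(t)^\top\Gamma^{-1}\zeta(t)+\tau^2|w(t)|^2)$, and is computed from a Riccati equation. Since
\[
\zeta^\top\Gamma^{-1}\zeta=\min_g\ |g|^2+|\zeta-N^{-1/2}W_-R_-^\top g|^2,
\]
this cost is an infinite-horizon relative of regularized data-enabled predictive control \cite{coulson} with instruments \cite{wingerden}. The idea that regularization makes superfluous modes stable goes back to linear prediction \cite{kumaresan}.
\end{remark}

\subsection{Necessity up to a polynomial factor}
Let $P_*$ be a system that attains the gain $\gamma$, with closed-loop transfer matrix $Y$, and let $\|\bar P_*\|\le\nu$. Put
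\[
\kappa:=\sqrt L\,\gamma\nu ,
\]
so that $\gamma\|P_*\|_\infty\le\kappa$. We compare both $d$ and $\beta_*$ with
\[
\eps:=\max\{|\Psi(\xi)x|\ |\ \xi\in\T,\ P_*(\xi)x=0,\ |x|=1\}.
\]
By \eqref{eq:basic}, $\eps$ limits how strongly a compatible system can violate a sinusoidal trajectory of $P_*$. Note that $\|\Gamma\|^{-1/2}\le\eps\le\sqrt L$.

\begin{lemma}\label{lem:upper}
If $\|P_*\|_\Gamma\le\nu$, then $d\le350L^2\kappa^2\eps$.
\end{lemma}
\begin{proof}
First take any $\tau>0$ with $\theta:=\eps/\tau+\kappa\tau\le\frac12$.

\emph{Step 1: $\|\hat K\|_\infty\le5L\theta$.} On the Hardy space $H^2$ of $\mathbb{C}^s$-valued functions, with norm $\|\cdot\|_2$, define
\[
\langle f,g\rangle_S:=\langle Sf,Sg\rangle=\langle\Psi f,\Psi g\rangle+\tau^2\langle f,g\rangle .
\]
For a unit vector $a\in\mathbb{C}^m$, let $x:=S^{-1}\col(0,a)$, so that $\|x\|_S=1$. Split $x=f+g$ with $f:=YP_*x$. Then $P_*g=0$ and $f=YP_*f$. The definition of $\eps$ and \eqref{eq:basic} give
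\[
\|\Psi g\|_2\le\eps\|g\|_2\le\tfrac{\eps}{\tau}\|g\|_S,\qquad
\|f\|_2\le\kappa\|\Psi f\|_2\le\kappa\|f\|_S .
\]
Therefore $|\langle f,g\rangle_S|\le\theta\|f\|_S\|g\|_S$.

By \eqref{eq:Y}, $f(0)$ lies in the range of $J$. Since $S(0)$ is upper triangular, the last $m$ entries of $(Sf)(0)$ vanish. As $Sx=\col(0,a)$ is constant, it follows that $\langle f,x\rangle_S=0$. Thus $\|f\|_S^2=-\langle f,g\rangle_S$, and so $\|f\|_S\le\theta\|g\|_S$. Together with $\|g\|_S\le1+\|f\|_S$, this gives $\|g\|_S\le2$ and
\[
\|\Psi x\|_2\le\|f\|_S+\tfrac\eps\tau\|g\|_S\le4\theta .
\]
On $\T$ we have $\hat K^*a=S^*Sx=\Psi^*\Psi x+\tau^2x$. Hence $\|\hat K^*a\|_2\le4\sqrt L\theta+\tau\le5\sqrt L\theta$. The trigonometric polynomial $\hat K^*a$ has at most $L$ terms, so its maximal norm is at most $k:=5L\theta$.

\emph{Step 2: $d_\tau\le55L^2\kappa\theta^2$.} Fix $\xi\in\T$ and a unit vector $c$, and let $x:=\hat\Pi(\xi)c$. Since $\|S(\xi)^{-1}\|\le1/\tau$, we have $|x|\le k/\tau$. From $S^*S\hat\Pi=\hat K^*\hat K$ we get $|\Psi^*\Psi x|\le k^2+\tau k\le2k^2$. Write $x=x_0+x_1$, with $x_0\in\ker P_*(\xi)$ and $x_1$ orthogonal to this kernel. Then $|x_1|\le\gamma|P_*x|\le\kappa|\Psi x|$, so that
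\[
|\Psi x|^2=x_1^*\Psi^*\Psi x+(\Psi x_0)^*\Psi x\le(2\kappa k^2+\eps k/\tau)\,|\Psi x| .
\]
Hence $d_\tau\le2\kappa k^2+\theta k\le55L^2\kappa\theta^2$.

\emph{Step 3: choice of $\tau$.} Suppose that $\eps\kappa\le1/25$. Then $\tau_0:=\sqrt{\eps/\kappa}$ satisfies $\|\Gamma\|^{-1/2}\le\eps\le\tau_0\le1$, so some $\tau$ in \eqref{eq:d} lies in $[\tau_0/2,\tau_0]$. For this $\tau$ we have $\theta\le\frac52\sqrt{\eps\kappa}\le\frac12$, and Step~2 proves the claim. If $\eps\kappa>1/25$, take $\tau=1$. Since $\|\Psi S^{-1}\|_\infty\le1$, we get $d_1\le\|S\|_\infty\le\sqrt{L+1}\le25L\kappa\eps$.
\end{proof}

The next lemma provides trajectories of $P_*$ that have short support and generate its kernel in a well-conditioned way. It does not require controllability. We use Bernstein's inequality, $\|F'\|_\infty\le\deg F\cdot\|F\|_\infty$ for polynomials $F$, which extends to matrices by taking scalar products. We also use Jackson's kernels: for each $j\ge1$ there is an even trigonometric polynomial $\chi_j\ge0$ of degree at most $j$ with $\int_{-\pi}^\pi\chi_j=1$ and $\int_{-\pi}^\pi|t|\chi_j(t)\,dt\le C/j$. See \cite{devore} for both facts.

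\begin{lemma}\label{lem:fir}
There is an absolute constant $C_0\ge1$ such that, with $h:=\lceil C_0p^2L\kappa\rceil$, there exists a real $s\times s$ polynomial matrix $X$, independent of the data, with
\begin{gather*}
P_*X=0,\qquad \deg X\le h-l,\\
\|X\|_\infty\le6\kappa,\qquad \eps\le2\|\Psi X\|_\infty .
\end{gather*}
\end{lemma}
\begin{proof}
The function $Y_0(\xi):=\int Y(\xi \mathrm{e}^{\mathrm{i}t})\chi_j(t)\,dt$ is a real polynomial matrix of degree at most $j$, with $\|Y_0\|_\infty\le\gamma$. Put $H:=P_*Y_0$. Since $P_*Y=I$,
\[
I-H(\xi)=\int\big(P_*(\xi \mathrm{e}^{\mathrm{i}t})-P_*(\xi)\big)Y(\xi \mathrm{e}^{\mathrm{i}t})\chi_j(t)\,dt .
\]
By Bernstein's inequality, $\|I-H\|_\infty\le Cl\kappa/j$. Choose $j$ of order $pl\kappa$ so that this is at most $1/(2p)$. Then $\|H^{-1}\|_\infty\le2$ and $\frac12\le|\det H|\le2$ on $\D$. The matrix
\[
X:=\det H\cdot(I-Y_0H^{-1}P_*)
\]
is polynomial of degree at most $p(j+l)$. It satisfies $P_*X=0$ and $\|X\|_\infty\le2(1+2\kappa)\le6\kappa$. Finally, $X(\xi)x=\det H(\xi)\,x$ for $x\in\ker P_*(\xi)$, which gives the bound on $\eps$.
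\end{proof}

We can now prove a converse to Theorem~\ref{thm:suff}. Its hypothesis says that the lag is overestimated, and that \eqref{eq:bound} holds with constant slack for the noise and for its first two delays.

\begin{thm}\label{thm:nec}
Let $P_*$ attain the gain $\gamma$. Suppose that $\deg P_*\le l-2$ and that $\|\xi^jP_*\|_\Gamma\le\nu/8$ for $j=0,1,2$. Then, without further assumptions on the data or the instruments,
\[
0<\frac{\nu d}{Cp^6L^5\kappa^8}\le\beta_*\le\nu d .
\]
\end{thm}
\begin{proof}
The upper bound is Theorem~\ref{thm:suff}, and $d>0$ because $\Psi$ has full column rank. With $X$ and $h$ from Lemma~\ref{lem:fir}, put
\[
\rho:=\frac1{8h},\qquad \alpha:=\frac{\rho^3}{16\kappa},\qquad \beta_0:=\frac{\alpha\eps}{96\kappa}.
\]
By Lemma~\ref{lem:upper} and $\nu\le\kappa$, we have $\beta_0\ge\nu d/(Cp^6L^5\kappa^8)$. It therefore suffices to find systems in $\Sigma(\nu,\beta_0)$ that have no common stabilizing controller. Note that $\beta_0\le\rho^2/(2\gamma)$, because $\eps\gamma\le\kappa$.

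\emph{Step 1: a poorly determined direction.} Let $\eps_X:=\|\Psi X\|_\infty\ge\eps/2$. Choose $\xi_0\in\T$ and unit vectors $a,b$ with $|a^*\Psi(\xi_0)X(\xi_0)b|=\eps_X$. For $a_1$ equal to the real or the imaginary part of $a$, the real row $\eta_0:=a_1^\top\Psi$ satisfies $\|\eta_0\|_\Gamma\le1$ and $|\eta_0(\xi_0)X(\xi_0)b|\ge\eps_X/2$. Put
\[
\eta:=\eta_0-\eta_0(0)JP_* .
\]
Then $\eta(0)J=0$, $\eta X=\eta_0X$ and $\|\eta\|_\Gamma\le1+\|P_*\|_\Gamma\le\nu/4$. In particular, $\gamma\|\eta\|_\infty\le\kappa/4$.

The polynomial $\eta Xb$ has degree at most $h$ and is bounded by $\eps_X$ on $\D$. By Bernstein's inequality it is $h\eps_X$-Lipschitz there. With $\lambda:=(1-\rho)\xi_0$, and since $\eta X$ has real coefficients, we obtain
\begin{equation}\label{eq:visible}
|\eta(\xi)X(\xi)|\ge\eps/8\quad\text{if }\min\{|\xi-\lambda|,|\xi-\bar\lambda|\}\le\rho .
\end{equation}

\emph{Step 2: the systems.} Let $\iota$ be the first unit vector of $\R^p$ and $F(\xi):=(1-\xi/\lambda)(1-\xi/\bar\lambda)$. Note that $F$ is real and $|F(\xi)|\ge|\xi-\lambda||\xi-\bar\lambda|$. Define the systems
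\begin{align*}
P_t&:=P_*+t\iota\eta,\qquad -1/\kappa\le t\le1/\kappa,\\
P^\sharp&:=\operatorname{diag}(F,1,\dots,1)P_*+\alpha\iota\eta .
\end{align*}
We have $\|P_t\|_\Gamma\le\nu$ and $\mu(P_t)\ge3/(4\gamma)$, so $P_t\in\Sigma(\nu,\beta_0)$. Since $|\lambda|\ge7/8$, the absolute values of the coefficients of $F$ sum to less than $5$. Thus $\|P^\sharp\|_\Gamma\le5\nu/8+\nu/4\le\nu$.

To bound $\mu(P^\sharp)$, fix $\xi\in\D$ and a unit vector $c\in\mathbb{C}^p$. If $|F(\xi)|\ge\rho^2$ or $|c_1|\le\frac12$, then
\[
\gamma|c^*P^\sharp|\ge|c^*P^\sharp Y|\ge\rho^2-\alpha\kappa/4\ge\rho^2/2 .
\]
Otherwise \eqref{eq:visible} applies, and
\[
6\kappa|c^*P^\sharp|\ge|c^*P^\sharp X|=\alpha|c_1||\eta X|\ge\alpha\eps/16 .
\]
Hence $P^\sharp\in\Sigma(\nu,\beta_0)$.

\emph{Step 3: no common controller.} Suppose that $K$ stabilizes every $P_t$. Let $Y_K$ be its closed-loop transfer matrix for $P_*$, and put $\varphi:=\eta Y_K\iota$. This function is analytic on $\D$, and $\varphi(0)=\eta(0)J\iota=0$. By \eqref{eq:det}, $1+t\varphi$ has no zero in $\D$ for $|t|\le1/\kappa$. So $\varphi/\kappa$ omits the rays $(-\infty,-1]$ and $[1,\infty)$. The map $z\mapsto2z/(1+z^2)$ takes the open disk conformally onto the complement of these rays. Schwarz's lemma therefore gives
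\[
|\varphi(\xi)|\le\frac{2\kappa|\xi|}{1-|\xi|^2}\le\frac{\kappa}{1-|\xi|},\qquad|\xi|<1 .
\]
On the circle $|\xi|=1-\rho/2$ we get $|\alpha\varphi|\le\rho^2/8<\rho^2/4\le|F|$. By Rouch\'e's theorem, $\det(P^\sharp Y_K)=F+\alpha\varphi$ has a zero inside this circle. So $K$ does not stabilize $P^\sharp$.
\end{proof}

In particular, under the hypothesis of Theorem~\ref{thm:nec}, no controller stabilizes all \emph{stabilizable} systems that satisfy \eqref{eq:bound}. The qualitative prior of \cite{shakouri} thus has to be made quantitative in this setting.

\section{Including performance specifications}
The controller $\hat K$ is only one possible choice. We now show that $d$ also certifies the model $\hat P$ for further design. If $K$ stabilizes $P$, let
\[
b(P,K):=\big\|\col(P,K)^{-1}\col(0,K)\big\|_\infty^{-1},
\]
and let $b(P,K):=0$ otherwise. This is the generalized stability margin \cite{georgiou,vinnicombe}, the reciprocal of the joint $\mathcal{H}_\infty$ norm of the four closed-loop sensitivity functions.

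\begin{thm}\label{thm:perf}
If $\beta>\nu d$, then for every $P\in\Sigma(\nu,\beta)$ and every controller $K$,
\[
|b(P,K)-b(\hat P,K)|\le\nu d/\beta .
\]
Hence, a controller that maximizes $b(\hat P,\cdot)$ up to an error $\varrho$ maximizes $b(P,\cdot)$ up to $\varrho+2\nu d/\beta$, for all $P\in\Sigma(\nu,\beta)$.
\end{thm}
\begin{proof}
Put $\theta:=\nu d/\beta$ and fix $\xi\in\D$. If $x\in\ker\hat P(\xi)$, then $x=\hat\Pi(\xi)x$, so $|P(\xi)x|\le\nu d|x|$ by \eqref{eq:basic}. The distance from $x$ to $\ker P(\xi)$ is thus at most $\theta|x|$. Both kernels have dimension $m$, so their orthogonal projectors differ by at most $\theta$ in norm.

The rest is the usual gap argument. For a stabilizing $K$, the matrix in the definition of $b(P,K)$ is the projection onto $\ker P$ along $\ker K$. The reciprocal of its norm at $\xi$ is the least distance from a unit vector in $\ker K(\xi)$ to $\ker P(\xi)$. This distance changes by at most $\theta$ when $P$ and $\hat P$ are interchanged. So if one of the two margins exceeds $\theta$, then $K$ also stabilizes the other system, with a margin that is smaller by at most $\theta$. If neither margin exceeds $\theta$, there is nothing to prove.
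\end{proof}

\section{Informativity of a single trajectory}
It remains to show that $d$ becomes small in a reasonable time. Consider the experiment
\begin{equation}\label{eq:exp}
P_*(q^{-1})w(t)=e(t),\qquad K_0(q^{-1})w(t)=v(t),
\end{equation}
for $0\le t<N$, where the dither samples $v(t)\sim\mathcal{N}(0,I_m)$ are independent. Here $K_0$ is any controller of degree at most $l$, and $K_0=[0\ \ I]$ gives an open-loop experiment. The controller $K_0$ need not be stabilizing. Put $k_0:=\max\{1,\|K_0\|_\infty\}$.

Set $v(t):=0$ outside $\{0,\dots,N-1\}$. Let $V_-$ have the columns $\col(v(t-M),\dots,v(t+M))$, and choose
\begin{equation}\label{eq:instr}
R_-:=\col\big(V_-/\sqrt{m(2M+1)},\ I_N\big).
\end{equation}
The instrument thus consists of lags and leads of the dither, and of unit impulses as in \cite[Remark~1]{source}.

\begin{thm}\label{thm:traj}
Let $P_*$ attain the gain $\gamma$. Suppose that the noise and the initial values in \eqref{eq:exp} are jointly independent of $v$, and that $\frac1N\sum_{t=0}^{N-1}|e(t)|^2\le\sigma^2$ for some $\sigma>0$. Let $0<\delta<1$ and
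\[
\nu^2\ge\|\bar P_*\|^2+5\sigma^2\log(3/\delta),\qquad\kappa:=\sqrt L\,\gamma\nu .
\]
Take the instrument \eqref{eq:instr} with $M\ge\lceil C_0p^2L\kappa\rceil$, and let $N\ge2M+nL$. Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:rate}
\|P_*\|_\Gamma\le\nu\quad\text{and}\quad d\le Ck_0sp^2L^3\kappa^4\sqrt{\frac{M}{\delta N}} .
\end{equation}
In particular, suppose also that $0<\beta\le\mu(P_*)$ and
\[
N\ge C\,k_0^2s^2p^4L^6\kappa^8\nu^2M/(\delta\beta^2).
\]
Then, with probability at least $1-\delta$, $P_*\in\Sigma(\nu,\beta)$, the test $\nu d<\beta$ is passed, and $\hat K$ stabilizes all of $\Sigma(\nu,\beta)$.
\end{thm}

The data in this theorem may grow exponentially, a regime in which even least squares can be inconsistent \cite{sarkar}. We avoid all estimates on the size of the data by using Gaussian integration by parts \cite{stein} along trajectories of $P_*$.

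Fix the noise and the initial values, and regard $v$ as a standard Gaussian vector in $\R^{mN}$. Let $x$ be a real polynomial vector with $P_*x=0$. Put $a:=K_0x$ and $\Lambda x=:\sum_k\omega_k\xi^k$, with $\omega_k\in\R^n$. Let $T_a\in\R^{mN\times N}$ be the matrix of $f\mapsto a(q^{-1})f$, acting on scalar sequences on $\{0,\dots,N-1\}$ with zero initial values. Let $Z\in\R^{N\times N}$ be the matrix of $q^{-1}$.

\begin{lemma}\label{lem:stein}
Let $N\ge nL$ and $0\le k<N$. Define
\begin{gather*}
g:=Z^kT_a^\top v,\qquad z:=W_-g-(N-k)\omega_k,\\
G:=NI+W_-W_-^\top,\qquad Q:=z^\top G^{-1}z .
\end{gather*}
Then $\E Q\le9nk_0^2\|x\|_\infty^2$.
\end{lemma}
\begin{proof}
Let $w_i\in\R^N$ be the transposed $i$th row of $W_-$, which is affine in $v$. Let $T_i\in\R^{N\times N}$ be the lower triangular Toeplitz matrix of the $i$th entry of $\Lambda x$. We have $\|T_i\|\le\|x\|_\infty$ and $\|T_a\|\le k_0\|x\|_\infty$.

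The equations \eqref{eq:exp} determine $w$ uniquely, and $P_*x=0$. Adding $T_af$ to $v$ therefore adds $x(q^{-1})f$ to $w$, and so it adds $T_if$ to $w_i$. That is, $(\partial w_i/\partial v)T_a=T_i$.

Put $\Theta:=(Z^\top)^k$ and consider the vector fields $U_j:=T_a\Theta w_j$. Let $\partial_j$ denote differentiation with respect to $v$ in the direction $U_j$. Then
\[
\partial_jw_i=T_i\Theta w_j,\qquad \operatorname{div}U_j=\tr(\Theta T_j)=(N-k)(\omega_k)_j .
\]
Hence $z_j=v^\top U_j-\operatorname{div}U_j$. Put $\psi:=G^{-1}z$. Since $G\succeq NI$, the function $\psi$ is smooth, and it and its derivatives grow at most polynomially in $v$. So $\E Q$ is finite, and integration by parts gives
\[
\E Q=\sum_j\E[z_j\psi_j]=\E\sum_j\big[G^{-1}\big(\partial_jz-(\partial_jG)\psi\big)\big]_j .
\]
The derivatives are
\begin{align*}
\partial_jz_i&=U_j^\top U_i+g^\top T_i\Theta w_j,\\
\partial_jG_{ii'}&=(T_i\Theta w_j)^\top w_{i'}+w_i^\top T_{i'}\Theta w_j .
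\end{align*}
With $\tilde w_i:=\sum_j(G^{-1})_{ij}w_j$ and $T_\psi:=\sum_i\psi_iT_i$, we obtain $\E Q=\E[I_1+I_2-I_3-I_4]$, where
\begin{align*}
I_1&:=\tr\big(G^{-1}W_-\Theta^\top T_a^\top T_a\Theta W_-^\top\big),\\
I_2&:=\textstyle\sum_ig^\top T_i\Theta\tilde w_i,\\
I_3&:=\textstyle\sum_i(T_i\Theta\tilde w_i)^\top W_-^\top\psi,\\
I_4&:=\tr\big(G^{-1}W_-T_\psi\Theta W_-^\top\big).
\end{align*}
The definition of $G$ yields $\|G^{-1/2}W_-\|\le1$, $|\tilde w_i|\le N^{-1/2}$, $|W_-^\top\psi|^2\le Q$ and $|\psi|^2\le Q/N$. Moreover, $\|T_\psi\|\le\sqrt L\|x\|_\infty|\psi|$ and $\E|g|\le\sqrt Nk_0\|x\|_\infty$. It follows that
\begin{gather*}
I_1\le nk_0^2\|x\|_\infty^2,\qquad \E|I_2|\le nk_0\|x\|_\infty^2,\\
|I_3|+|I_4|\le2n\|x\|_\infty\sqrt{LQ/N}\le2\|x\|_\infty\sqrt{nQ}.
\end{gather*}
With $\varrho:=\sqrt nk_0\|x\|_\infty$, this gives $\E Q\le2\varrho^2+2\varrho\sqrt{\E Q}$. Hence $\sqrt{\E Q}\le3\varrho$.
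\end{proof}

\begin{proof}[of Theorem~\ref{thm:traj}]
By conditioning, we may assume that the noise and the initial values are deterministic. The variable $\vartheta:=\|E_-V_-^\top\|_F^2/(m(2M+1)N)$ is a nonnegative quadratic form in $v$ with mean at most $\sigma^2$. It is thus a combination of $\chi_1^2$ variables with nonnegative weights of sum at most $\sigma^2$. By convexity, $\E\exp(\vartheta/(4\sigma^2))\le\sqrt2$. Hence $\vartheta\le4\sigma^2\log(3/\delta)$ with probability at least $1-\delta/2$. On this event,
\[
\|P_*\|_\Gamma^2\le\|\bar P_*\|^2+\vartheta+\sigma^2\le\nu^2 .
\]

Next we bound $\eps$. Take $X$ and $h\le M$ from Lemma~\ref{lem:fir}. Apply Lemma~\ref{lem:stein} to a column $x$ of $X$ and to $0\le k\le h$. Write $a=\sum_{j=0}^ha_j\xi^j$ and
\[
\tilde g(t):=\textstyle\sum_ja_j^\top v(t-k+j),\qquad0\le t<N .
\]
Then $g(t)=\tilde g(t)$ for $t\ge k$, and $g(t)=0$ for $t<k$. Since $|j-k|\le M$, we have $\tilde g=V_-^\top\tilde a$ for a vector $\tilde a$ with $|\tilde a|\le\|a\|_\infty$. Therefore $g=R_-^\top c$, where
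\[
c:=\col\big(\sqrt{m(2M+1)}\,\tilde a,\ g-\tilde g\big).
\]
Each $\tilde g(t)$ has variance at most $\|a\|_\infty^2$, so $\E|c|^2\le4mM\|a\|_\infty^2$.

Now $(N-k)\omega_k=W_-R_-^\top c-z$. The matrix $N\Gamma$ dominates both $W_-R_-^\top R_-W_-^\top$ and $G$, the latter because $R_-^\top R_-\succeq I$. Since $k\le N/2$, we get
\[
|\Gamma^{-1/2}\omega_k|\le2\big(|c|+\sqrt Q\big)/\sqrt N .
\]
As $n\le2mM$ and $\|x\|_\infty\le6\kappa$, the right-hand side has root mean square at most $Ck_0\kappa\sqrt{mM/N}$. We have $\Psi x=\sum_{k=0}^h\Gamma^{-1/2}\omega_k\xi^k$. Summing over $k$, and summing squares over the $s$ columns of $X$, yields
\[
(\E\eps^2)^{1/2}\le2\big(\E\|\Psi X\|_\infty^2\big)^{1/2}\le Ck_0sp^2L\kappa^2\sqrt{M/N}.
\]
By Markov's inequality, $\eps^2\le2\E\eps^2/\delta$ with probability at least $1-\delta/2$. On the intersection of the two events, Lemma~\ref{lem:upper} gives \eqref{eq:rate}. The last statement follows from Theorem~\ref{thm:suff}.
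\end{proof}

\begin{remark}
The dependence on $\beta^{-2}$ cannot be removed, by a two-point argument as in \cite{tsiamis}. For $\beta\le\frac12$, both systems $[1-2\xi\ \ {\pm4\beta\xi}]$ have margin at least $\beta$. For any controller, their closed-loop determinants agree and are nonzero at $\xi=0$, and are negatives of each other at $\xi=\frac12$. One of the loops is therefore unstable. With a standard white Gaussian input and white Gaussian noise of variance $\sigma^2$, the Kullback--Leibler divergence between the two data sets is at most $32N\beta^2/\sigma^2$. So $N\ge\sigma^2/(C\beta^2)$ samples are needed to succeed on both with probability $2/3$.
\end{remark}

\section{Example}
We now show that, without a margin, exponentially many samples can be necessary even if the exact lag is known. Let $p=m=1$, $l\ge5$, $a(\xi):=1-(\xi/2)^{l-1}$ and
\[
P_*:=[\,(1-2\xi)a(\xi)\ \ {-\xi}\,].
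\]
This system has degree $l$ and coprime entries. It has one pole at $2$ and $l-1$ poles of modulus $\frac12$, and $\|\bar P_*\|\le3$. The controller $K=[4\xi\ \ 1+2\xi]$ gives the closed-loop determinant $1-(\xi/2)^{l-1}(1-4\xi^2)$, whose modulus is at least $11/16$ on $\D$. Hence $P_*$ attains the gain $8$, for every $l\geq5$.

Start at rest, and let $e=a(q^{-1})e_0$, where $u$ and $e_0$ are independent standard white Gaussian sequences. The noise power is at most $2/\delta$ with probability at least $1-\delta$. By Theorem~\ref{thm:traj} with $\beta=1/8$, a number of samples polynomial in $l$ therefore certifies a stabilizing controller at any fixed confidence level.

\begin{proposition}\label{prop:exp}
Consider a method that, given $N$ samples, returns a controller or abstains. Suppose that it returns a non-stabilizing controller with probability at most $\delta$, for every stabilizable system with $\|\bar P\|\le7$ that is started at rest with the above input, and for every noise independent of $u$ with $\E e(t)^2\le5$. Then, on the above data, it returns a controller with probability at most $\delta+2^{1-l}\sqrt N$.
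\end{proposition}
\begin{proof}
Let $P':=(1-2\xi)[\,1-2\xi\ \ {-\xi}\,]$ and $P'_j:=P'+[\,0\ \ \xi/j\,]$, all driven by the noise $(1-2q^{-1})e_0$. For large $j$, the systems $P'_j$ satisfy the hypotheses of the proposition. For every controller $K$, $\det\col(P',K)$ vanishes at $\frac12$ but not at $0$. By Hurwitz's theorem, $K$ fails to stabilize $P'_j$ for all large $j$. The nondegenerate Gaussian data of $P_j'$ converge in total variation to those of $P'$. Hence, on the data of $P'$, the method returns a controller with probability at most $\delta$.

The data of $P'$ and of $P_*$ satisfy, respectively,
\begin{align*}
(1-2q^{-1})y&=q^{-1}u+e_0,\\
(1-2q^{-1})y&=a(q^{-1})^{-1}q^{-1}u+e_0 .
\end{align*}
Their Kullback--Leibler divergence is at most $\frac N2\sum_{j\ge1}4^{-j(l-1)}\le N4^{1-l}$. Pinsker's inequality completes the proof.
\end{proof}

\section{Concluding remarks}
We have studied informativity of input-output data with a cross-covariance bound, a coefficient bound and a stabilizability margin. Spectral factorization gives a controller, a model and a certificate for arbitrary data. If the lag is overestimated by at least two and the bounds hold with constant slack, the certificate is optimal up to a polynomial factor among strictly proper linear time-invariant controllers. With Gaussian dither and independent noise of bounded power, one trajectory of polynomial length suffices. The choice of output affects this bound only through the dimensions, the size of the coefficients, the noise power and the attainable gain.

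The exponents in our bounds are large and have not been optimized, and we have not determined $\beta_*$ exactly. When the exact lag is known and all modes are resolved by the data, the LMI of \cite{source} may succeed without any margin, so the two tests complement each other. Finally, our results assume exact arithmetic, and Theorem~\ref{thm:traj} bounds the length of the experiment but not the size of its signals when the loop is unstable.

\end{document}
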